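# Strong and Pareto-Optimal Equilibria in Sequential Resource Sharing Games with Strictly Concave Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Hailu, Freij-Hollanti, Dowhuszko and Tirkkonen, in which any subset of operators may share a resource under instantaneous reciprocity. They proved that a Nash equilibrium exists and that greedy sequential bidding converges, and left Pareto optimality open. We consider their sequential game with complete information, an unlimited number of rounds and no discounting. For continuous strictly concave utilities, any number of players and any default pattern, we construct a stationary subgame-perfect equilibrium that is also a strong Nash equilibrium and converges to a Pareto-optimal pattern. For Lipschitz, strongly concave utilities, the distance to the limit after $k$ rounds is $O(1/k)$. In a three-player example, no pure strong equilibrium converges at a faster order, and no equilibrium of the one-shot game is Pareto optimal. For utilities that are only concave and Lipschitz, $O(1/\varepsilon)$ rounds give an $\varepsilon$-strong equilibrium.

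## I. Introduction

Operators that share spectrum are independent economic actors, so a sharing protocol has to be judged by what happens when they use it strategically. One-shot interaction is often inefficient, and repeated games with punishments are a standard remedy [2]. Another approach builds reciprocity into the protocol, so that favors given and received balance in every agreement [3], [4].

Hailu, Freij-Hollanti, Dowhuszko and Tirkkonen [1] extended this approach to simultaneous agreements among all subsets of $N$ players. They proved that their one-shot game has a pure Nash equilibrium. They also proved that greedy bidding converges when each outcome becomes the next default. Existence alone gives no efficiency guarantee, because the profile in which everyone bids the default is always an equilibrium. Pareto optimality, exact or approximate, is posed as an open problem in [1].

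The feasible patterns of this game can be viewed as weighted hypergraphs with a budget at each vertex. For such networks, Castera, Fixary and Laraki [5], [6] recently proved the existence of stable outcomes, assuming only continuity and componentwise quasiconcavity. Their stability notion concerns changes to one weight at a time. They obtain a stronger notion, full stability, under further conditions such as bipartiteness. Neither notion implies Pareto optimality, as our example in Section VII shows.

Cooperation can also be sustained by moving in small steps and stopping after a deviation. This idea has been developed for unenforced exchange [7], for monotone games with positive spillovers [8], [9], and for approximate equilibria with a finite horizon [10]. The closest work is that of Matthews [11] on dynamic contribution games. He shows that an efficient outcome that can be approximately achieved in subgame-perfect equilibrium lies in the core, and proves a converse for a class of games. The equilibria in this literature guard against unilateral deviations. Since the protocol of [1] invites every subset to negotiate, it is natural to ask for a *strong* Nash equilibrium [12], which guards against all coalitions.

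In this paper we show that the protocol of [1], with its bids and resolution rule unchanged, supports such an equilibrium. We assume complete information and undiscounted payoffs determined by the limit of play.

- If the utilities are continuous and strictly concave, then for every $N$ and every default the sequential game has a stationary subgame-perfect equilibrium that is a strong Nash equilibrium and has a Pareto-optimal limit. The rate is $O(1/k)$ for Lipschitz, strongly concave utilities (Theorem 1).
- If the utilities are only continuous and concave, an approximate version holds with finitely many rounds (Theorem 2). This covers proportional-fair operators.
- The one-shot game need not have a strong or Pareto-optimal equilibrium, and greedy bidding can remain at a strictly dominated default. The order $1/k$ cannot be improved in general for pure strong equilibria (Theorem 3).

We borrow the small steps and the stopping threat from [7]–[11]. The limit pattern is constructed from Lindahl prices [13] by Negishi's method of welfare weights [14]. We allow slack in the budgets, as is usual under satiation [15], and the resulting stability property is related to the rejective core [16], [17].

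The main difficulty is that a coalition may accept only part of a step and then renegotiate freely among its members. In particular, it may exploit capacity freed by a member who has no private resource. We handle this with an opening round that gives a private share to every player whose allocation will change. The opening round and the limit are determined together, by one fixed-point argument.

Section II gives the system model and Section III the game. Section IV constructs the limit pattern, and Section V proves the main theorem. Section VI treats inter-operator sharing, Section VII gives the example, and Section VIII concludes.

## II. System model

Let $\mathcal N$ be a set of $N\ge2$ players. A fraction $b_S\ge0$ of a unit resource is allocated to each nonempty $S\subseteq\mathcal N$. Instantaneous reciprocity requires $\sum_{S\ni n}b_S/|S|=1/N$ for every player $n$.

Let $\mathcal E$ be the family of subsets with at least two members, and let $\mathcal E_n=\{S\in\mathcal E:n\in S\}$. Reciprocity determines the private share $b_{\{n\}}$ as
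$$
\pi_n(b)=\frac1N-\sum_{S\in\mathcal E_n}\frac{b_S}{|S|}.
$$
We therefore regard a pattern as a vector $b\in\mathbb R^{\mathcal E}$, and write $b|_n$ for its restriction to $\mathcal E_n$. Put
$$
\mathcal A_n=\{z\in\mathbb R^{\mathcal E_n}:z\ge0,\ \pi_n(z)\ge0\},\qquad
\mathcal F=\{b:\ b|_n\in\mathcal A_n\text{ for all }n\}.
$$
The polytope $\mathcal F\subseteq[0,1]^{\mathcal E}$ is the set of feasible patterns. If $b\in\mathcal F$ and $0\le b'\le b$, then $b'\in\mathcal F$.

The default $b^0\in\mathcal F$ is arbitrary. The mutual renting game of [1] has $b^0=0$, and the resource pool game has $b^0_{\mathcal N}=1$.

Throughout, player $n$ has a continuous concave utility $g_n:\mathcal A_n\to\mathbb R$, and $g_n(b)$ means $g_n(b|_n)$. We say explicitly when strict concavity is needed. The differentiability and the interference ordering assumed in [1] are not required.

A pattern is *Pareto optimal* if no feasible pattern is at least as good for everyone and better for someone. It is *weakly Pareto optimal* if no feasible pattern is better for everyone.

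We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. With extrema taken over all $n$ and $z,z'\in\mathcal A_n$, define
$$
\omega(r)=\max_{\|z-z'\|\le r}|g_n(z)-g_n(z')|,\qquad
\kappa(r)=\min_{\|z-z'\|\ge r}\Big[g_n\Big(\frac{z+z'}2\Big)-\frac{g_n(z)+g_n(z')}2\Big].
$$
Here $\omega$ is defined for $r\ge0$ and $\kappa$ for $0<r\le1$. Both are nondecreasing, and $\omega(r)\to0$ as $r\to0$. If the utilities are strictly concave, then $\kappa>0$ by compactness.

## III. Problem formulation as an $N$-person game

### A. Bids and resolution rule

Suppose that the current pattern is $b$. Each player submits a bid $a_n\in\mathcal A_n$. To *bid a pattern* $y$ means to bid $y|_n$.

Let $I_n$ be the set of $y$ such that $y_S$ lies between $b_S$ and $a_{nS}$ for every $S\in\mathcal E_n$, and $\pi_n(y)$ lies between $\pi_n(b)$ and $\pi_n(a_n)$. The rule of [1] selects a maximizer of
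$$
\sum_{S\in\mathcal E}|y_S-b_S|+\sum_{n\in\mathcal N}|\pi_n(y)-\pi_n(b)|
\quad\text{over}\quad y\in\mathcal F\cap\bigcap_n I_n. \tag{1}
$$
Ties are broken in any fixed way.

**Lemma 1.** *The rule has the following properties.*

*(a) A player who bids the current pattern keeps all her coordinates unchanged. If $N-1$ players do so, the pattern is unchanged.*

*(b) If all players other than $i$ bid $y\in\mathcal F$, and $y\in I_i$, then the outcome is $y$.*

*Proof.* Every $S\in\mathcal E$ has a member other than any given player. Together with the definition of $I_n$, this gives (a).

For (b), note that $y$ is admissible in (1). Let $y'\ne y$ also be admissible, and put $D=\sum_S|y_S-y'_S|>0$. Each $y'_S$ lies between $b_S$ and $y_S$, so replacing $y$ by $y'$ lowers the first sum in (1) by $D$. In the second sum, the terms with $n\ne i$ do not increase, and the term of $i$ increases by at most $D/2$. Hence $y$ is the unique maximizer. ∎

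### B. Sequential play and equilibrium

In the sequential game, the outcome $b^{k+1}$ of round $k=0,1,\dots$ is the current pattern of the next round, as in [1]. We allow bids to depend on the whole observed history. The payoff of player $n$ is
$$
\Phi_n=\liminf_{k\to\infty}g_n(b^k),
$$
which is the utility of the limit pattern whenever play converges.

A strategy is *stationary* if the bid depends only on the current pattern. A profile is a *strong Nash equilibrium* if no nonempty coalition has a joint deviation that strictly raises the payoff of each of its members. It is *$\varepsilon$-strong* if no coalition can raise the payoff of each of its members by more than $\varepsilon$.

A set $S\in\mathcal E$ is *internal* to a coalition $C$ if $S\subseteq C$, and *external* otherwise. External coordinates cannot change without the consent of a player outside $C$.

## IV. Existence of a target pattern

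Fix a continuous function $\psi$ on $[0,1]$ with $0\le\psi(r)\le r$, and define
$$
H(b)_S=b^0_S-\psi\big((b^0_S-b_S)^+\big).
$$
Thus $H(b)$ carries out a part of each reduction needed to get from $b^0$ to $b$, and none of the increases. We have $0\le H(b)\le b^0$, so $H$ maps $\mathcal F$ into $\mathcal F$. Since it acts coordinatewise, it also maps each $\mathcal A_n$ into itself.

We begin with an approximate Lindahl equilibrium whose endowment depends on its outcome through $H$. Put $g_n^\delta(z)=g_n(z)-\delta|z|^2$.

**Lemma 2.** *There is a constant $M$ such that, for every $\delta\in(0,1)$, there are $x\in\mathcal F$, weights $\lambda_n\in[\delta,1]$ and prices $p_n\in\mathbb R^{\mathcal E_n}$ satisfying*
$$
\sum_{n\in S}p_{nS}=0\qquad(S\in\mathcal E), \tag{2}
$$
$$
\lambda_n\big(g_n^\delta(z)-g_n^\delta(x)\big)\le p_n\cdot(z-x|_n)\qquad(n\in\mathcal N,\ z\in\mathcal A_n), \tag{3}
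$$
$$
p_n\cdot(x-H(x))|_n\ge-NM\delta\lambda_n\qquad(n\in\mathcal N). \tag{4}
$$

*Proof.* See Appendix A. ∎

Write $x^\delta$ for the pattern in Lemma 2, and choose a sequence $\delta\to0$ along which it converges. Define
$$
b^*=\lim x^\delta,\qquad \hat b=H(b^*),\qquad v=b^*-\hat b .
$$
We call $b^*$ the *target* and $\hat b$ the *opening pattern*. Both are feasible, so
$$
\|v\|\le1,\qquad \sum_{S\in\mathcal E_n}\frac{|v_S|}{|S|}\le\frac2N. \tag{5}
$$

A *$C$-alternative* is a family $(z_n)_{n\in C}$ of the form
$$
z_n=(b^*-\sigma_nv+d)|_n\in\mathcal A_n,
$$
where $\sigma_n\ge0$ and the vector $d\in\mathbb R^{\mathcal E}$ vanishes on all sets external to $C$. The members use the same $d$ but may use different $\sigma_n$. A $C$-alternative therefore need not come from a single pattern.

**Lemma 3.** *For every nonempty $C\subseteq\mathcal N$ there is a probability vector $w^C$ on $C$ such that every $C$-alternative satisfies*
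$$
\sum_{n\in C}w^C_n\,g_n(z_n)\le\sum_{n\in C}w^C_n\,g_n(b^*). \tag{6}
$$
*If the utilities are strictly concave, then $b^*$ is Pareto optimal.*

*Proof.* We first show that no $C$-alternative has $g_n(z_n)>g_n(b^*)$ for all $n\in C$. Suppose that one does. Choose $\theta\in(0,1)$ with $\theta\sigma_n<1$ for all $n\in C$. By concavity and continuity, we can choose $\eta>0$ such that $\theta(1+\eta)<1$, $\theta(\sigma_n+\eta)\le1$, and the points
$$
\tilde z_n=(1-\theta-\theta\eta)\,b^*|_n+\theta z_n+\theta\eta\,\hat b|_n\in\mathcal A_n
$$
satisfy $g_n(\tilde z_n)>g_n(b^*)$. Put $\hat x^\delta=H(x^\delta)$ and
$$
z_n^\delta=\big(x^\delta-\theta(\sigma_n+\eta)(x^\delta-\hat x^\delta)+\theta d\big)\big|_n .
$$
Then $\hat x^\delta\to\hat b$ and $z_n^\delta\to\tilde z_n$.

We claim that $z_n^\delta\in\mathcal A_n$ for small $\delta$. Let $f\ge0$ be one of the affine inequalities defining $\mathcal A_n$, and let $f_0$ be the linear part of $f$. If $f(b^*)>0$, then $f(\tilde z_n)>0$, so $f(z_n^\delta)>0$ for small $\delta$. If $f(b^*)=0$, then $0\le f(z_n)=\sigma_nf(\hat b)+f_0(d)$, and hence
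$$
\begin{aligned}
f(z_n^\delta)&=\big(1-\theta(\sigma_n+\eta)\big)f(x^\delta)+\theta(\sigma_n+\eta)f(\hat x^\delta)+\theta f_0(d)\\
&\ge\theta\big[(\sigma_n+\eta)f(\hat x^\delta)-\sigma_nf(\hat b)\big].
\end{aligned}
$$
The last expression is nonnegative if $f(\hat b)=0$, and has a positive limit otherwise. This proves the claim.

There is $\gamma>0$ such that $g_n^\delta(z_n^\delta)-g_n^\delta(x^\delta)\ge\gamma$ for all $n\in C$ and all small $\delta$. By (3) and (4),
$$
\gamma\lambda_n\le\theta\,p_n\cdot d|_n+NM\delta\lambda_n .
$$
Sum over $n\in C$. The price terms cancel by (2), because $d$ is supported on internal sets. Dividing by $\sum_{n\in C}\lambda_n>0$ gives $\gamma\le NM\delta$, which is false for small $\delta$.

Now consider the vectors in $\mathbb R^C$ that are bounded above by $(g_n(z_n)-g_n(b^*))_{n\in C}$ for some $C$-alternative. They form a nonempty convex set, since the $C$-alternatives form a convex set and the utilities are concave. We have shown that this set misses the open positive orthant. A separating hyperplane has a nonzero nonnegative normal, and normalizing it gives (6).

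Finally, assume strict concavity, and suppose that $y\in\mathcal F$, $y\ne b^*$, is at least as good as $b^*$ for everyone. Put $y^\delta=x^\delta+(y-b^*)/2$. Each defining inequality $f\ge0$ of $\mathcal F$ satisfies
$$
f(y^\delta)=f(x^\delta)-\tfrac12f(b^*)+\tfrac12f(y).
$$
This is nonnegative if $f(b^*)=0$ and has a positive limit otherwise, so $y^\delta\in\mathcal F$ for small $\delta$. Players with $y|_n=b^*|_n$ have $g_n^\delta(y^\delta)=g_n^\delta(x^\delta)$. The remaining players, of whom there is at least one, have $g_n^\delta(y^\delta)>g_n^\delta(x^\delta)$ for small $\delta$, by strict concavity. But (2) and (3) show that $x^\delta$ maximizes $\sum_n\lambda_ng_n^\delta$ on $\mathcal F$. This is a contradiction. ∎

## V. Equilibrium of the sequential $N$-person game

In this section the utilities are strictly concave. We apply Section IV with
$$
\psi(r)=\int_0^r\chi(\rho)\,d\rho,\qquad
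\chi(\rho)=\tfrac12\sup\{s\in[0,\rho]:\omega(s)\le\kappa(\rho/2)\}.
$$
The function $\chi$ is positive and nondecreasing on $(0,1]$. Hence $\psi$ is continuous and nondecreasing, with $\psi(0)=0$ and $\psi\le\chi$ on $(0,1]$. It follows that
$$
0<\psi(r)\le r/2,\qquad \omega(\psi(r))\le\kappa(r/2)\qquad(0<r\le1). \tag{7}
$$

Call a pair of patterns $(c,c')$ a *safe step* if, for every coalition $C$, the inequality
$$
\sum_{n\in C}w_n^C\,g_n(y)\le\sum_{n\in C}w_n^C\,g_n(b^*) \tag{8}
$$
holds for every $y\in\mathcal F$ such that $y_S$ lies between $c_S$ and $c'_S$ for all $S$ external to $C$. The internal coordinates of $y$ are restricted only by feasibility.

The next two proofs use the same device. Given $y$, put
$$
u=\frac{y+b^*}2,\qquad G_n=\frac{g_n(y)+g_n(b^*)}2 .
$$
Then $g_n(u)\ge G_n$, and
$$
g_n(u)\ge G_n+\kappa(r)\qquad\text{if }\|(y-b^*)|_n\|\ge r>0. \tag{9}
$$
By (6), inequality (8) follows once we find a $C$-alternative with $g_n(z_n)\ge G_n$ for all $n\in C$.

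**Lemma 4.** *The step $(b^0,\hat b)$ is safe. Moreover, $\pi_n(\hat b)>0$ whenever $v|_n\ne0$.*

*Proof.* Fix $C$, and let $y\in\mathcal F$ satisfy $\hat b_S\le y_S\le b^0_S$ for all external $S$. Obtain $u'$ from $u$ by replacing each external coordinate by $(\hat b_S+b^*_S)/2$. Since $0\le u'\le u$, the pattern $u'$ is feasible. Its restrictions form a $C$-alternative with all $\sigma_n=1/2$.

For $n\in C$, let $r$ be the largest value of $(b^0_S-b^*_S)^+$ over external $S\in\mathcal E_n$, with $r=0$ if there is no such set. Then $\|(u-u')|_n\|\le\psi(r)$. If $r=0$, we get $g_n(u')=g_n(u)\ge G_n$. If $r>0$, a set attaining the maximum has $y_S-b^*_S\ge r-\psi(r)\ge r/2$. Then (9) and (7) give
$$
g_n(u')\ge G_n+\kappa(r/2)-\omega(\psi(r))\ge G_n .
$$
So the step is safe.

Now let $v|_n\ne0$. If $b^*_S<b^0_S$ for some $S\in\mathcal E_n$, then $\hat b_S<b^0_S$. Since $\hat b\le b^0$, we obtain $\pi_n(\hat b)>\pi_n(b^0)\ge0$. Otherwise $\hat b|_n=b^0|_n$, and $v|_n$ is nonnegative and nonzero. In that case $\pi_n(\hat b)>\pi_n(b^*)\ge0$. ∎

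When $v\ne0$, define
$$
\beta=\min\{\pi_n(\hat b):v|_n\ne0\},\qquad m=\min\{|v_S|:v_S\ne0\},\qquad b(t)=\hat b+tv .
$$
By Lemma 4, $0<\beta\le1/N$.

**Lemma 5.** *Let $v\ne0$ and $0\le t<t'<1$. Put $s=(t'-t)/(N\beta)$. The step $(b(t),b(t'))$ is safe if*
$$
s\le\tfrac12\qquad\text{and}\qquad\omega(2s)\le\kappa\big((1-t')m\big). \tag{10}
$$

*Proof.* Fix $C$ and a pattern $y$ as in the definition of a safe step. Put $\Delta=t'-t\le s$ and $\sigma=(1-t)/2$. Obtain the vector $u'$ from $u$ by replacing each external coordinate by $b^*_S-\sigma v_S$. Then $|u'_S-u_S|\le\Delta|v_S|/2$ for all $S$. Also $u'=b^*-\sigma v+d$, where $d$ vanishes on external sets.

Let $n\in C$. If $v_S=0$ for every external $S\in\mathcal E_n$, set $\sigma_n=\sigma$. Then $z_n=u'|_n=u|_n$ belongs to $\mathcal A_n$, and $g_n(z_n)\ge G_n$.

Otherwise set $\sigma_n=\sigma+s\le1$, so that $z_n=(u'-sv)|_n$. Its external coordinates are those of $b(1-\sigma_n)$, and its internal coordinates are
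$$
\tfrac12y_S+\big(\tfrac12-s\big)b^*_S+s\hat b_S .
$$
All of these are nonnegative. By (5), we have $\pi_n(u')\ge\pi_n(u)-\Delta/N\ge\pi_n(b^*)/2-\Delta/N$. Therefore
$$
\pi_n(z_n)=\pi_n(u')+s\big(\pi_n(\hat b)-\pi_n(b^*)\big)
\ge\big(\tfrac12-s\big)\pi_n(b^*)+s\beta-\frac{\Delta}{N}\ge0 .
$$
Hence $z_n\in\mathcal A_n$.

For this player, $\|z_n-u|_n\|\le\Delta/2+s\le2s$, and some external $S\in\mathcal E_n$ has $|y_S-b^*_S|\ge(1-t')m$. By (9) and (10),
$$
g_n(z_n)\ge G_n+\kappa\big((1-t')m\big)-\omega(2s)\ge G_n .
$$
Thus $(z_n)_{n\in C}$ is the required $C$-alternative. ∎

**Theorem 1.** *Let $N\ge2$, let each $g_n$ be continuous and strictly concave on $\mathcal A_n$, and let $b^0\in\mathcal F$ be arbitrary. The sequential game of Section III-B has a pure stationary strategy profile with the following properties.*

*(a) Play converges to a Pareto-optimal pattern $b^*$.*

*(b) The profile is a strong Nash equilibrium. This remains true if coalitions may use correlated random deviations.*

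*(c) The profile is subgame perfect.*

*If the utilities are also Lipschitz and strongly concave, the profile can be chosen so that $\|b^k-b^*\|=O(1/k)$, with a constant depending on the instance.*

*Proof.* We first construct a sequence $c^0=b^0,c^1,\dots$ that converges to $b^*$ by safe steps.

If $v=0$, then (7) rules out $b^*_S<b^0_S$ for every $S$, so $b^0=\hat b=b^*$. We take the constant sequence, whose steps are safe by Lemma 4.

If $v\ne0$, divide each interval $[1-2^{-i},1-2^{-i-1}]$, $i\ge0$, into finitely many pieces that satisfy (10). This is possible because $\kappa(2^{-i-1}m)>0$ and $\omega(r)\to0$ as $r\to0$. We obtain numbers $0=t_0<t_1<\cdots$ tending to $1$. Let $(c^j)$ be the sequence
$$
b^0,\ b(t_0)=\hat b,\ b(t_1),\ b(t_2),\ \dots,
$$
omitting the first term if $b^0=\hat b$. Every step is safe by Lemmas 4 and 5. The terms are distinct: the $b(t_j)$ differ because $v\neq0$, and if $b^0\ne\hat b$, then some coordinate has $b^*_S<\hat b_S<b^0_S$.

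All players use the following strategy.

> If the current pattern is $c^j$, bid $c^{j+1}$. At every other pattern, bid the current pattern.

By Lemma 1(b), the resulting play is $b^k=c^k$. Together with Lemma 3, this proves (a).

For (b), fix a coalition $C$. Let $R_C$ be the set of $y\in\mathcal F$ for which there is an index $j$ such that $y_S$ lies between $c^j_S$ and $c^{j+1}_S$ for every external $S$. This set contains every $c^j$, and all its elements satisfy (8).

Suppose that the players outside $C$ follow the strategy. From $c^j$, their bids confine the next pattern to $R_C$. From any other pattern in $R_C$, their bids keep every external coordinate fixed. So play never leaves $R_C$, whatever the coalition does. Consequently,
$$
\sum_{n\in C}w_n^C\,\Phi_n\le\liminf_{k\to\infty}\sum_{n\in C}w_n^C\,g_n(b^k)\le\sum_{n\in C}w_n^C\,g_n(b^*). \tag{11}
$$
This holds for every play, and hence also in expectation. Some member of $C$ therefore fails to gain, which proves (b).

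For (c), consider any history. If it ends at some $c^j$, the strategy leads to $b^*$, and the argument for (11) with $C=\{n\}$ excludes a profitable deviation by $n$. If it ends elsewhere, all other players bid the current pattern. By Lemma 1(a), player $n$ can then never change it.

Finally, suppose that $\omega(r)\le Lr$ and $\kappa(r)\ge\mu r^2$ for some $L,\mu>0$. Then (10) holds whenever
$$
t'-t\le\nu(1-t')^2,\qquad\text{where }\ \nu=\frac{N\beta}2\min\Big\{1,\frac{\mu m^2}{L}\Big\}.
$$
Take $J=\lceil2/\nu\rceil$ and $t_j=j/(j+J)$. Then $t_{j+1}-t_j\le(2/J)(1-t_{j+1})^2$, so these steps are safe. Since $\|b(t_j)-b^*\|\le J/(j+J)$, the rate follows. ∎

## VI. Applications: inter-operator resource sharing

An operator that schedules its users with an $\alpha$-fair rule has a concave utility [1, Proposition 1]. This utility need not be strictly concave in the pattern. With a single user, for instance, it depends on only one affine function of $b|_n$. For such cases we prove an approximate result, in which negotiation also ends after finitely many rounds.

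**Theorem 2.** *Let the utilities be continuous and concave, let $b^0\in\mathcal F$, and let $K\ge1$ be an integer. Put $\varepsilon=\omega(2/K)$. There is a pure stationary profile whose play reaches a weakly Pareto-optimal pattern within $K$ rounds and stays there. The profile is $\varepsilon$-strong, and no single player can gain more than $\varepsilon$ in any subgame.*

*Proof.* Apply Section IV with $\psi=0$, so that $\hat b=b^0$. Every feasible pattern gives an $\mathcal N$-alternative, so $b^*$ is weakly Pareto optimal by (6). Use the strategy of Theorem 1 with $c^j=b^0+\min\{j/K,1\}\,v$.

Fix $C$ and $j<K$, and let the external coordinates of $y\in\mathcal F$ lie between those of $c^j$ and $c^{j+1}$. Define $y'_S=c^j_S$ for external $S$, and $y'_S=(y_S-2/K)^+$ for internal $S$. Then $y'\ge0$ and $\|y-y'\|\le2/K$.

We check that $\pi_n(y')\ge0$ for $n\in C$. By (5), the external changes lower $\pi_n$ by at most $2/(NK)$. If some internal $S\in\mathcal E_n$ has $y_S\ge2/K$, its reduction raises $\pi_n$ by at least that amount. Otherwise all internal coordinates of $y'|_n$ are zero, and $\pi_n(y')\ge\pi_n(c^j)\ge0$.

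Thus $y'$ gives a $C$-alternative with $\sigma_n=1-j/K$. By (6), the pattern $y$ satisfies (8) with $\varepsilon$ added on the right. The proofs of Theorem 1(b) and (c) now apply with this error term. ∎

To apply this to operators, write their utility as
$$
g_n(b)=\max_\vartheta\sum_u f(r_u),\qquad r_u=\sum_{S\ni n}\vartheta_{uS}\,\mu_{uS}\,b_S .
$$
Here $f$ is the $\alpha$-fair function, the $\mu_{uS}$ are spectral efficiencies, $b_{\{n\}}=\pi_n(b)$, and $\vartheta$ divides each resource among the users of each transmitter.

Suppose that $\alpha\ge1$ and all $\mu_{uS}>0$. Since $\sum_{S\ni n}b_S\ge1/N$, equal division gives rates bounded away from zero, uniformly on $\mathcal F$. All rates are bounded above and $f(0+)=-\infty$, so the optimal rates are also uniformly bounded away from zero. Reusing an optimal $\vartheta$ at nearby patterns then shows that $g_n$ is Lipschitz. Theorem 2 therefore gives an $\varepsilon$-strong equilibrium in $O(1/\varepsilon)$ rounds. This includes the proportional-fair case $\alpha=1$ simulated in [1].

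## VII. A three-player game

We now show that both the sequential structure and the rate in Theorem 1 are needed. Take $N=3$ and the mutual renting default $b^0=0$. With indices modulo 3, describe a pattern by
$$
\xi=(\xi_1,\xi_2,\xi_3,\zeta),\qquad \xi_n=\tfrac32b_{\{n,n+1\}},\qquad\zeta=b_{\mathcal N}.
$$
Player $n$ has four *loads*, namely $\xi_n$, $\xi_{n-1}$, $\zeta$ and the private load $1-\xi_n-\xi_{n-1}-\zeta$. A pattern is feasible exactly when all loads are nonnegative.

Let $\xi^\circ=(0.2,\,0.1,\,0.3,\,0.05)$ and $(\alpha_1,\alpha_2,\alpha_3)=(2,2,-4)$. Define $g_n=200\,\ell_n-q_n$, where
$$
\ell_n(\xi)=\xi_n-\xi_{n-1}+\alpha_n\zeta,\qquad
q_n(\xi)=\tfrac12(\xi_n-\xi_n^\circ)^2+\tfrac12(\xi_{n-1}-\xi_{n-1}^\circ)^2+\tfrac13(\zeta-\zeta^\circ)^2 .
$$
These utilities are smooth and strongly concave on the sets $\mathcal A_n$. We have $\ell_n(\xi^\circ)=0$ and $\sum_ng_n(\xi)=-|\xi-\xi^\circ|^2$. On $\mathcal F$, each partial derivative of $q_n$ has absolute value at most $1$.

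The example is compatible with the interference ordering of [1]. Indeed, adding a large multiple of $\sum_{S\ni n}b_S/|S|$ to $g_n$ makes the marginal utility of $b_S$ positive and decreasing in $|S|$, and this term is constant on $\mathcal F$.

**Theorem 3.** *In this game the following statements hold.*

*(a) Every player strictly prefers $\xi^\circ$ to the default. Yet the default is the only pure Nash equilibrium outcome of the one-shot game, and greedy sequential bidding never leaves it.*

*(b) If the play of a pure strong Nash equilibrium of the sequential game converges to $b^\infty$, then there is $c>0$ such that $\|b^k-b^\infty\|\ge c/(k+1)$ for all $k$.*

*Proof.* For (a), note that $g_n(\xi^\circ)=0>g_n(0)$.

At the current pattern $0$, the objective in (1) equals $2\sum_Sy_S$. The pattern $y_S=\min_{n\in S}a_{nS}$ is admissible and bounds all admissible patterns from above, so it is the outcome.

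Player $n+1$ has a negative derivative in $\xi_n$ throughout $\mathcal F$, and player 3 has a negative derivative in $\zeta$. If any coordinate of the outcome is positive, the corresponding player gains by bidding zero on it, which leaves the other shared coordinates unchanged. So every equilibrium outcome is $0$. A greedy bid maximizes $g_n$ over $\mathcal A_n$, and is therefore zero on the coordinates in which $g_n$ decreases. Hence greedy bidding also returns $0$.

Part (b) is proved in Appendix B. ∎

By (a) and Lemma 1(b), the one-shot game has no pure strong equilibrium. The default is also the only stable network in the sense of [5], [6], since that notion lets a player lower any one of her weights. By (b), no pure strong equilibrium of the sequential game reaches its final pattern in finitely many rounds.

## VIII. Conclusion

For continuous strictly concave utilities and every default, the sequential protocol of [1] has a subgame-perfect equilibrium that no coalition can profitably leave and whose limit is Pareto optimal. The efficiency question of [1] thus has a positive answer for suitable gradual bidding. In general it has a negative answer for greedy bidding and for the one-shot game.

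The construction assumes known utilities and no discounting, and it obtains the target from a fixed point without giving an efficient algorithm. Coalitional stability holds from every pattern on the equilibrium path. The standstill that follows a deviation is stable against individual players, but need not be stable against coalitions.

## Appendix A: Proof of Lemma 2

Let $M>0$ bound $\max g_n^\delta-\min g_n^\delta$ on $\mathcal A_n$, for all $n$ and all $\delta\in(0,1)$. Let $\Pi$ be the linear space of price systems satisfying (2). Choose $b^\circ\in\mathcal F$ with all shared and private fractions positive. There is $\rho>0$ such that each $\mathcal A_n$ contains the Euclidean ball of radius $\rho$ around $b^\circ|_n$. Let $B$ be a closed ball in $\Pi$, centered at $0$, with radius larger than $NM/\rho$.

For $(\lambda,p)\in[\delta,1]^N\times B$, let $z_n$ maximize $\lambda_ng_n^\delta(z)-p_n\cdot z$ over $\mathcal A_n$. By strict concavity of $g_n^\delta$, the maximizer is unique and continuous in $(\lambda,p)$. Put
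$$
e_n=p_n\cdot(z_n-H(z_n)),\qquad e=(e_n)_n,\qquad z=(z_n)_n .
$$
By Brouwer's theorem, the map
$$
(\lambda,p)\longmapsto\Big(\operatorname{proj}_{[\delta,1]^N}(\lambda-e),\ \operatorname{proj}_B(p+z)\Big)
$$
has a fixed point. At this point, $p$ maximizes $p'\mapsto\sum_np'_n\cdot z_n$ over $B$, and
$$
e_n>0\ \Rightarrow\ \lambda_n=\delta,\qquad\qquad e_n<0\ \Rightarrow\ \lambda_n=1. \tag{12}
$$

Comparing $z_n$ with $b^\circ|_n-\rho p_n/|p_n|$ gives
$$
p_n\cdot z_n\le p_n\cdot b^\circ|_n-\rho|p_n|+M,
$$
which is also true if $p_n=0$. Sum over $n$, and use (2) and $0\in B$. We obtain
$$
0\le\sum_np_n\cdot z_n\le NM-\rho|p| .
$$
So $p$ lies in the interior of $B$ relative to $\Pi$. A linear function maximized at such a point vanishes on $\Pi$. This means that $z_{nS}$ is the same for all $n\in S$. The $z_n$ are therefore the restrictions of a single pattern $x\in\mathcal F$, and (3) holds.

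By (2), $\sum_ne_n=0$. Inequality (3) at $z=H(x)|_n$ gives $e_n\le\lambda_nM$. By (12), every positive $e_n$ is then at most $\delta M$, so every $e_n$ is at least $-NM\delta$. A negative $e_n$ has $\lambda_n=1$, and (4) follows. ∎

## Appendix B: Proof of Theorem 3(b)

Let $\xi^k\to\xi^\infty$ be the equilibrium play, and put $V_n=g_n(\xi^\infty)$. By Lemma 1, each player can secure $g_n(0)\ge-1$, and the grand coalition can secure any pattern. Hence $V_n\ge-1$ and $\xi^\infty$ is weakly Pareto optimal.

*Step 1: the limit is interior.* Put $r=|\xi^\infty-\xi^\circ|$. The mean of the $V_n$ is $\bar V=-r^2/3$. Thus $V_n\in[-1,2]$ and $|V_n-\bar V|\le3$. The vector
$$
\tau=\tfrac1{200}\big(V_1-\bar V,\ \bar V-V_3,\ 0,\ 0\big)
$$
satisfies $200\,\ell_n(\tau)=V_n-\bar V$ for all $n$. The pattern $\xi^\circ+\tau$ is feasible, and
$$
g_n(\xi^\circ+\tau)\ge V_n+\frac{r^2}3-\frac9{200^2}\qquad\text{for all }n.
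$$
Weak Pareto optimality gives $r\le\sqrt{27}/200<0.03$. At $\xi^\circ$, the shared loads are at least $0.05$ and the private loads are at least $0.45$. So all loads are positive at $\xi^\infty$.

By concavity, $\xi^\infty$ maximizes $\sum_n\lambda_ng_n$ for some nonzero $\lambda\ge0$. The vectors $P_n=\lambda_n\nabla g_n(\xi^\infty)\in\mathbb R^4$ therefore sum to zero. Only players $n$ and $n+1$ depend on $\xi_n$, and their derivatives in it are nonzero with opposite signs. Hence all $\lambda_n$ are positive.

*Step 2: what two players can gain.* Fix $i$, and let $e$ be the unit vector of the coordinate $\xi_{i+1}$, which is shared by the other two players. Then $P_i\cdot e=0$ and $P_{i+1}\cdot e=-P_{i+2}\cdot e\ne0$. For any $y\in\mathbb R^4$ we can therefore choose $\theta=O(|y|)$ such that
$$
P_{i+1}\cdot(y+\theta e)=P_{i+2}\cdot(y+\theta e)=-\tfrac12P_i\cdot y .
$$
Since the utilities are quadratic and $\xi^\infty$ is interior, there are $\rho,A>0$ with the following property for every $i$. If
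$$
|y|\le2\rho\qquad\text{and}\qquad P_i\cdot y<-A|y|^2, \tag{13}
$$
then $\xi^\infty+y+\theta e$ is feasible and gives each $n\ne i$ more than $V_n$.

*Step 3: steps near the limit are short.* Fix a round $k$, and put $u=\xi^{k+1}-\xi^\infty$ and $h=\xi^k-\xi^{k+1}$. Suppose that $|u|\le\rho$. Take $s\in[0,1]$ such that $a=s|h|$ is at most $\rho$.

Let $D_i$ be the set of $d\in\mathbb R^4$ that vanish in the coordinate $\xi_{i+1}$ and change each of player $i$'s four loads by an amount between zero and the change caused by $sh$. Then $0\in D_i$, and $|d|\le a$ on $D_i$.

The set $I_i$ defined by player $i$'s equilibrium bid in round $k$ contains both $\xi^k$ and $\xi^{k+1}$. It therefore contains $\xi^{k+1}+d+\theta e$ for all $d\in D_i$ and all $\theta$. If this pattern is feasible, Lemma 1 lets the other two players enforce it in round $k$ and keep it forever. Since the equilibrium is strong, (13) fails for $y=u+d$. Thus
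$$
\min_{d\in D_i}P_i\cdot(u+d)\ge-A(|u|+a)^2. \tag{14}
$$

Let $h^{(i)}$ be $h$ with the coordinate $\xi_{i+1}$ set to zero. The map $d\mapsto sh^{(i)}-d$ preserves $D_i$, so $\max_{D_i}P_i\cdot d+\min_{D_i}P_i\cdot d=sP_i\cdot h$. Using $\sum_iP_i=0$ and (14), we get
$$
\sum_i\Big(\max_{D_i}P_i\cdot d-\min_{D_i}P_i\cdot d\Big)=-2\sum_i\min_{D_i}P_i\cdot d\le6A(|u|+a)^2. \tag{15}
$$

Some coordinate of $sh$ has absolute value at least $a/2$. Let $i$ be a player involved in it. Her four load changes sum to zero, so another of them has the opposite sign and absolute value at least $a/6$. Hence $D_i$ contains a vector $d$ that shifts $a/6$ between these two loads and leaves her other loads unchanged.

Her marginal utilities for the four loads are within $1$ of $200$, $-200$, $200\alpha_i$ and $0$, so any two differ by at least $198$. Therefore $|P_i\cdot d|\ge33\lambda_ia$. Combining this with (15), we find a constant $A'>0$, independent of $k$, such that
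$$
a\le A'(|u|+a)^2\qquad\text{for all }0\le a\le\min\{|h|,\rho\}. \tag{16}
$$

Put $\rho'=\min\{\rho,1/(8A')\}$, and suppose that $|u|\le\rho'$. If $u=0$, then (16) for small $a$ forces $h=0$. If $u\ne0$ and $|h|\ge|u|$, then $a=|u|$ gives $|u|\le4A'|u|^2\le|u|/2$, which is impossible. So $|h|<|u|$, and we may take $a=|h|$. In both cases $|h|\le4A'|u|^2$.

*Step 4: the rate.* Put $r_k=|\xi^k-\xi^\infty|$. We have shown that
$$
r_k\le r_{k+1}+4A'r_{k+1}^2\qquad\text{whenever }r_{k+1}\le\rho'.
$$
Since $\xi^\infty$ is interior and $\xi^0=0$, we have $r_0>0$. By induction, every $r_k$ is positive. It follows that
$$
\frac1{r_{k+1}}\le\max\Big\{\frac1{\rho'},\ \frac1{r_k}+4A'\Big\}.
$$
Hence $1/r_k\le\max\{1/r_0,1/\rho'\}+4A'k$, which proves the claim. ∎

## References

[1] S. Hailu, R. Freij-Hollanti, A. A. Dowhuszko, and O. Tirkkonen, "Network resource sharing games with instantaneous reciprocity," arXiv:1605.09194, 2016.

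[2] R. Etkin, A. Parekh, and D. Tse, "Spectrum sharing for unlicensed bands," *IEEE J. Sel. Areas Commun.*, vol. 25, 2007.

[3] S. Hailu, A. A. Dowhuszko, O. Tirkkonen, and L. Wei, "One-shot games for spectrum sharing among co-located radio access networks," in *Proc. IEEE ICCS*, 2014.

[4] B. Singh et al., "Coordination protocol for inter-operator spectrum sharing in co-primary 5G small cell networks," arXiv:1505.01823, 2015.

[5] R. Castera, J. Fixary, and R. Laraki, "A unified framework for weighted hypergraphic networks and fractional matching," arXiv:2602.18779, 2026.

[6] J. Fixary, R. Castera, and R. Laraki, "Stability and perfection in constrained weighted network games," arXiv:2611.06775, 2026.

[7] T. Sandholm and V. Lesser, "Equilibrium analysis of the possibilities of unenforced exchange in multiagent systems," in *Proc. IJCAI*, 1995.

[8] D. Gale, "Monotone games with positive spillovers," *Games Econ. Behav.*, vol. 37, 2001.

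[9] B. Lockwood and J. P. Thomas, "Gradualism and irreversibility," *Rev. Econ. Stud.*, vol. 69, 2002.

[10] S. Martin and K. H. Schlag, "Split it up to create incentives: Investment, public goods and crossing the river," working paper, University of Vienna, 2019.

[11] S. A. Matthews, "Achievable outcomes of dynamic contribution games," *Theoretical Economics*, vol. 8, pp. 365–403, 2013.

[12] R. J. Aumann, "Acceptable points in general cooperative $n$-person games," in *Contributions to the Theory of Games IV*, Princeton University Press, 1959.

[13] D. K. Foley, "Lindahl's solution and the core of an economy with public goods," *Econometrica*, vol. 38, 1970.

[14] T. Negishi, "Welfare economics and existence of an equilibrium for a competitive economy," *Metroeconomica*, vol. 12, 1960.

[15] R. J. Aumann and J. H. Drèze, "Values of markets with satiation or fixed prices," *Econometrica*, vol. 54, 1986.

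[16] A. Konovalov, "The core of an economy with satiation," *Economic Theory*, vol. 25, 2005.

[17] M. Braverman, J. Liu, E. Xue, and C. Zhou, "Stronger core results with multidimensional prices," arXiv:2603.17862, 2026.
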